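# A SHORT EXISTENCE PROOF FOR QUASIMONOTONE VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the existence theorem of Daniilidis and Hadjisavvas for vector variational inequalities on a weakly compact convex set. As in their theorem, the operator is upper hemicontinuous and weakly quasimonotone, its values are norm compact sets of completely continuous operators, and the variable cone satisfies a sequential closed graph condition. The proof applies Browder's fixed point theorem once. It involves no auxiliary Minty problem and no alternative on the type of monotonicity, and it does not need their assumption that the set has inner points.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces and $K$ a nonempty closed convex subset of $X$. Write $L(X,Y)$ for the space of bounded linear operators, and let $T\colon K\to 2^{L(X,Y)}\setminus\{\emptyset\}$. To each $x\in K$ we attach a convex cone $C(x)\neq Y$ which contains $0$ and has nonempty interior. The vector variational inequality problem (VVIP) asks for a point $x_0\in K$ such that

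$$\forall y\in K,\ \exists A\in Tx_0:\quad A(y-x_0)\notin-\operatorname{int}C(x_0).\tag{1}$$

The problem goes back to Giannessi [8]. Under the compactness and continuity assumptions of Theorem 1(a) below, Daniilidis and Hadjisavvas [5, Theorem 1] solved it in two cases: when $T$ is weakly pseudomonotone, and when $T$ is weakly quasimonotone and $K$ has inner points. Their proof rests on four lemmas. It combines Fan's lemma [6] with a separation argument and with the properties of inner points from [9].

The simplest approach known to us is that of Aussel and Hadjisavvas [2], who removed inner points in the scalar case. They show that a quasimonotone operator either is properly quasimonotone or admits a local solution of the Minty inequality. In the first case, a KKM argument supplies a Minty solution. A further step converts local Minty solutions into solutions of the original problem. For more abstract quasimonotone models, including vector equilibrium problems, see [1, 3, 7]. We have not determined whether Theorem 1 can be extracted from one of these models, and we claim no priority for the removal of inner points.

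Our contribution is a proof in which that alternative and its intermediate problems disappear. We associate with $T$ a single multifunction $P$, whose values are convex and whose fibres are open by construction. If $x$ does not solve (1), then one inclusion, (5) below, shows both that $P(x)\ne\emptyset$ and that $x\notin P(x)$. Browder's theorem forbids this from happening at every $x$. This proves Theorem 1, which contains both cases of [5, Theorem 1]. The coercive and monotone versions in [5] follow in a few lines (Theorems 2 and 3).

Three ideas are borrowed. Moving along a segment is Minty's device [11]. Spreading a strict inequality over a neighbourhood before using quasimonotonicity is the key step of [2]. Passing to the interiors of the fibres in Browder's theorem, in order to solve a variational inequality, goes back to Tarafdar [12].

We turn to notation. Put

$$N(x)=-\operatorname{int}C(x),\qquad D(x)=Y\setminus N(x),$$

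and let $E(v)=\{Av:A\in E\}$ for $E\subseteq L(X,Y)$ and $v\in X$. Thus $x$ fails to solve the VVIP exactly when $(Tx)(y-x)\subseteq N(x)$ for some $y\in K$. For $t>0$ we have

$$tN(x)=N(x),\qquad N(x)-C(x)\subseteq N(x),\qquad N(x)\cap C(x)=\emptyset.\tag{2}$$

The first two relations hold for the interior of any convex cone. If the third failed, the second would give $0\in N(x)$, and so $C(x)=Y$.

We state the generalised monotonicity notions of [5] in contrapositive form. The operator $T$ is:

(i) *weakly quasimonotone* if, for all $x,y\in K$, the inclusion $(Ty)(y-x)\subseteq N(x)$ implies $(Tx)(y-x)\subseteq -C(x)$;

(ii) *quasimonotone* if the same conclusion holds whenever $(Ty)(y-x)$ meets $N(x)$;

(iii) *(weakly) pseudomonotone* if the corresponding condition holds with $N(x)$ in place of $-C(x)$ in the conclusion;

(iv) *monotone* if $(B-A)(y-x)\in C(x)$ for all $x,y\in K$, $A\in Tx$ and $B\in Ty$.

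By (2), monotone operators are pseudomonotone. Since $N(x)\subseteq -C(x)$, (weakly) pseudomonotone operators are (weakly) quasimonotone.

We call $T$ *upper hemicontinuous* if it is upper semicontinuous on each segment of $K$ for the strong operator topology. In that case $u\mapsto (Tu)(v)$ is upper semicontinuous on segments for every $v\in X$. A linear operator is *completely continuous* if it takes weakly convergent sequences to norm convergent ones.

Theorem 1 depends on two classical results.

**The Eberlein–Šmulian theorem** [10, Section 2.8]. *If $M$ is a subset of a weakly compact set in a Banach space, then every point of the weak closure of $M$ is the weak limit of a sequence in $M$.*

**Browder's theorem** [4]. *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $P\colon K\to2^K$ has nonempty convex values and that each fibre $\{x\in K:z\in P(x)\}$ is open in $K$. Then $x\in P(x)$ for some $x\in K$.*

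The latter is equivalent to the lemma of Fan used in [5], and it follows directly from Brouwer's theorem. Indeed, cover $K$ by the fibres of finitely many points $z_i$ and take a subordinate partition of unity $(\varphi_i)$. Any fixed point of $x\mapsto\sum\varphi_i(x)z_i$ in $\operatorname{conv}\{z_i\}$ then satisfies $x\in P(x)$.

## 2. THE MAIN RESULTS

Unless a norm is specified, $X$ carries its weak topology and $L(X,Y)$ its strong operator topology. The space $Y$ always carries its norm topology. "For all $u$ near $x$" means for all $u$ in some relative neighbourhood of $x$.

We need one lemma, which says that strict inclusions persist.

**LEMMA 1.** *Let the graph of $D$ be sequentially closed in $X\times Y$, let $L\subseteq K$ be compact, and let $x\in L$. Suppose that $\Phi\colon L\to2^Y$ is such that $\Phi(x)$ is a nonempty compact subset of $N(x)$ and*

$$u_n\to x\text{ in }L,\quad v_n\in\Phi(u_n)\quad\Longrightarrow\quad\operatorname{dist}(v_n,\Phi(x))\to0.\tag{3}$$

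*Then $\Phi(u)\subseteq N(u)$ for all $u\in L$ near $x$.*

PROOF: Otherwise the Eberlein–Šmulian theorem gives a sequence $u_n\to x$ in $L$ and points $v_n\in\Phi(u_n)\cap D(u_n)$. By (3) and the compactness of $\Phi(x)$, a subsequence of $(v_n)$ converges to some $v\in\Phi(x)\subseteq N(x)$. The assumption on the graph gives $v\in D(x)$, a contradiction. ∎

**THEOREM 1.** *Let $K$ be compact and let the graph of $D$ be sequentially closed in $X\times Y$. Let $T$ be upper hemicontinuous, with values consisting of completely continuous operators. Then the VVIP has a solution if either*

*(a) $T$ is weakly quasimonotone and its values are norm compact, or*

*(b) $T$ is quasimonotone and its values are compact.*

PROOF: Define

$$P(x)=\{z\in K:\ (Tu)(z-u)\subseteq-C(u)\ \text{ for all }u\in K\text{ near }x\}.\tag{4}$$

Each $P(x)$ is convex, because the cones $C(u)$ are convex. The fibre of $z$ is the interior in $K$ of $\{u:(Tu)(z-u)\subseteq -C(u)\}$, so it is open. By Browder's theorem, it therefore suffices to show that every $x\in K$ which is not a solution satisfies $x\notin P(x)$ and $P(x)\neq\emptyset$.

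Given such an $x$, choose $y\in K$ with $(Tx)(y-x)\subseteq N(x)$, and write $x_t=x+t(y-x)$. On the segment $[x,y]$, the map $\Phi(u)=(Tu)(y-x)$ is upper semicontinuous with compact values, so it satisfies (3). For small $t>0$ we thus have $\Phi(x_t)\subseteq N(x_t)$ by Lemma 1, and $\Phi(x_t)\subseteq N(x)$ because $N(x)$ is open. Multiplying by $t$, we obtain

$$(Tx_t)(x_t-x)\subseteq N(x_t)\cap N(x)\qquad\text{for all small }t>0.\tag{5}$$

If $x\in P(x)$, then taking $u=x_t$ in (4) gives $(Tx_t)(x_t-x)\subseteq C(x_t)$ for small $t$. This contradicts (5), since $N(x_t)\cap C(x_t)=\emptyset$. Hence $x\notin P(x)$.

Now fix $z=x_t$ satisfying (5). Let $E=Tz$ in case (a), and let $E$ consist of a single element of $Tz$ in case (b). We apply Lemma 1 on $K$ to the map $u\mapsto E(z-u)$, whose value at $x$ is a compact subset of $N(x)$ by (5). To check (3), let $u_n\to x$ and $B_n\in E$. If $F\subseteq E$ is a finite $\varepsilon$-net of $E$ for the operator norm, then

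$$\operatorname{dist}\big(B_n(z-u_n),E(z-x)\big)\le\|B_n(u_n-x)\|\le\varepsilon\operatorname{diam}K+\max_{B\in F}\|B(u_n-x)\|.$$

The maximum tends to $0$ by complete continuity, $K$ is bounded, and $\varepsilon>0$ is arbitrary, so (3) holds. Therefore $E(z-u)\subseteq N(u)$ for all $u\in K$ near $x$. For these $u$, (weak) quasimonotonicity gives $(Tu)(z-u)\subseteq-C(u)$. Hence $z\in P(x)$. ∎

Case (a) contains both parts of [5, Theorem 1]. Case (b) contains the variant for pseudomonotone operators with compact values noted in [5] after Theorem 2.

The passage to unbounded sets uses the standard truncation, as in [5].

**THEOREM 2.** *Let $X$ be reflexive. Then Theorem 1 remains true if the compactness of $K$ is replaced by the following condition: there is $R>0$ such that each $x\in K$ with $\|x\|\ge R$ admits $z\in K$ with $\|z\|<R$ and $(Tx)(z-x)\subseteq-C(x)$.*

PROOF: The convex set $K_R=\{x\in K:\|x\|\le R\}$ is compact, and it is nonempty by the condition. Theorem 1 gives a solution $x$ of the VVIP on $K_R$. Choose $z\in K$ with $\|z\|<R$ and $(Tx)(z-x)\subseteq-C(x)$, taking $z=x$ if $\|x\|<R$.

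Suppose that $(Tx)(y-x)\subseteq N(x)$ for some $y\in K$. For small $t>0$, the point $w=(1-t)z+ty$ lies in $K_R$, and (2) yields

$$(Tx)(w-x)\subseteq-(1-t)C(x)+tN(x)\subseteq N(x).$$

This contradicts the choice of $x$. So $x$ solves the VVIP on $K$. ∎

For a monotone operator and a fixed cone, complete continuity is not required. The scalarisation below is that of [5, Theorem 3], but the scalar existence theorem quoted there is now supplied by case (b).

**THEOREM 3.** *Let $C(x)=C$ be constant, and let $T$ be monotone and upper hemicontinuous, with compact values. If $K$ is compact, or if $X$ is reflexive and the condition of Theorem 2 holds, then the VVIP has a solution.*

PROOF: Separating $0$ from $\operatorname{int}C$, we find $f\in Y^*$ which is positive on $\operatorname{int}C$ and nonnegative on $C$. The operator $x\mapsto\{f\circ A:A\in Tx\}$, with values in $L(X,\mathbf R)$, is monotone for the cone $[0,\infty)$. It is upper hemicontinuous, has compact values, and inherits the condition of Theorem 2 when $T$ satisfies it. Bounded functionals are completely continuous, and the graph $K\times[0,\infty)$ is closed.

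Case (b) of Theorem 1 or of Theorem 2 therefore gives $x_0\in K$ such that, for each $y\in K$, some $A\in Tx_0$ satisfies $f(A(y-x_0))\ge0$. For this $A$ we have $A(y-x_0)\notin-\operatorname{int}C$. ∎

REMARK 1. Without the words "near $x$", that is, with only $u=x$ in (4), every point would be a fixed point of $P$. Localisation thus does two jobs: it opens the fibres, and it removes the fixed points at non-solutions.

In the scalar setting of [2], with $Y=\mathbf R$, $C=[0,\infty)$ and $T$ quasimonotone, even Lemma 1 is superfluous. If $x$ is not a solution, upper hemicontinuity gives $B(x_t-x)<0$ for all $B\in Tx_t$ and all small $t>0$. This excludes $x\in P(x)$. It also gives $x_t\in P(x)$, since $\{u:B(x_t-u)<0\}$ is an open half-space containing $x$. Together with (4) and Browder's theorem, this is the whole proof.

REMARK 2. A point $x\in K$ is *inner* if every $f\in X^*$ which attains its minimum over $K$ at $x$ is constant on $K$. A compact convex set need not have such points, so Theorem 1 covers sets to which the quasimonotone part of [5, Theorem 1] does not apply. For example, let $\Gamma$ be uncountable and $K=\{x\in\ell_2(\Gamma):x\ge0,\ \|x\|\le1\}$. Each $x\in K$ has a zero coordinate. The corresponding coordinate functional is minimised at $x$ and is not constant on $K$.

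REMARK 3. A tool of the strength of Brouwer's theorem is unavoidable, because [5, Theorem 1] already implies that theorem. Let $K\subseteq\mathbf R^n$ be nonempty, compact and convex, and suppose that a continuous map $g\colon K\to K$ has no fixed point. Take $X=Y=\mathbf R^n$, let $Tx$ consist of the identity, and put

$$C(x)=\{v:\langle x-g(x),v\rangle\ge0\}.$$

Then $T$ is monotone and $D=C$ has closed graph, so all the hypotheses hold. Yet $g(x)-x\in N(x)$ for every $x\in K$, so the VVIP has no solution, a contradiction.

## REFERENCES

[1] Q.H. Ansari, I.V. Konnov and J.C. Yao, 'On generalized vector equilibrium problems', *Nonlinear Anal.* **47** (2001), 543–554.

[2] D. Aussel and N. Hadjisavvas, 'On quasimonotone variational inequalities', *J. Optim. Theory Appl.* **121** (2004), 445–450.

[3] D. Aussel and D.T. Luc, 'Existence conditions in general quasimonotone variational inequalities', *Bull. Austral. Math. Soc.* **71** (2005), 285–303.

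[4] F.E. Browder, 'The fixed point theory of multi-valued mappings in topological vector spaces', *Math. Ann.* **177** (1968), 283–301.

[5] A. Daniilidis and N. Hadjisavvas, 'Existence theorems for vector variational inequalities', *Bull. Austral. Math. Soc.* **54** (1996), 473–481.

[6] K. Fan, 'A generalization of Tychonoff's fixed point theorem', *Math. Ann.* **142** (1961), 305–310.

[7] A.P. Farajzadeh, A. Amini-Harandi and D. O'Regan, 'Existence results for generalized vector equilibrium problems with multivalued mappings via KKM theory', *Abstr. Appl. Anal.* (2008), Article ID 968478.

[8] F. Giannessi, 'Theorems of alternative, quadratic programs and complementarity problems', in *Variational inequalities and complementarity problems*, (R.W. Cottle, F. Giannessi and J.L. Lions, Editors) (Wiley, New York, 1980), pp. 151–186.

[9] N. Hadjisavvas and S. Schaible, 'Quasimonotone variational inequalities in Banach spaces', *J. Optim. Theory Appl.* **90** (1996), 95–111.

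[10] R.E. Megginson, *An introduction to Banach space theory*, Graduate Texts in Mathematics **183** (Springer-Verlag, New York, 1998).

[11] G.J. Minty, 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* **29** (1962), 341–346.

[12] E. Tarafdar, 'On nonlinear variational inequalities', *Proc. Amer. Math. Soc.* **67** (1977), 95–98.
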